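# Limits of Learning in a Single Gated Recurrent Unit

Claude

*Autonomous unpublished manuscript*

## Abstract

A gated recurrent unit (GRU) is a mixture-of-experts (MoE) layer applied repeatedly to its own output. For one such layer with Gaussian inputs, and with gating vectors orthogonal to the regressors, Makkuva, Kannan, Oh and Viswanath designed losses on which gradient descent provably succeeds. They proposed extending this approach to the recurrent setting.

We show that the extension can fail for a GRU with one hidden unit, constant weights, known gates and a uniformly random regressor. Suppose that labels arrive only near the end of a sequence of $T$ inputs in $\mathbb R^d$. Every such cell with a positive Lyapunov exponent has a risk floor $\mathcal E_*>0$. The floor can be approached in polynomial time, but going below it costs $e^{\Omega(\min(T,d))}$ in the statistical query model, although $O(dT)$ samples suffice. These cells form a nonempty open set, and the bound is tight up to the constant in the exponent for $\log d\le T\le d$. If the Lyapunov exponent is negative, or if every step is labelled, the same problem is solvable in polynomial time.

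## 1 Introduction

Gating is central to recurrent networks in practice, but learning guarantees for gated models mostly concern a single feed-forward layer. Makkuva et al. (2020) connected the two settings by observing that a GRU update is a hierarchical MoE. They then learned the MoE layer using specially designed losses. Their analysis takes the input to be Gaussian, the regressors to have unit norm, and the gating vectors to be bounded and orthogonal to the regressors. They left the recurrent case open, which raises our first question.

**Question 1.** *Under the same assumptions, can a well-designed loss make a GRU efficiently learnable?*

We study the smallest case, a standard GRU (Cho et al., 2014) with one hidden unit and no biases. Let $x_1,\dots,x_T$ be independent $\mathcal N(0,I_d)$ vectors, let $h_0=0$, and set

$$
\begin{aligned}
z_t&=\sigma(\langle u_z,x_t\rangle+w_zh_{t-1}),\qquad r_t=\sigma(\langle u_r,x_t\rangle+w_rh_{t-1}),\\
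h_t&=(1-z_t)h_{t-1}+z_t\tanh(\langle a,x_t\rangle+w_hr_th_{t-1}).
\end{aligned}\tag{1}
$$

A sample consists of $x=(x_1,\dots,x_T)$ and the labels $y_t=h_t+\mathcal N(0,s^2)$ of the last $J$ steps. The label noises are independent, and $s>0$ is fixed. The case $J=1$ is the usual sequence-to-one task.

The *cell* $\theta=(u_z,u_r,w_z,w_r,w_h)$ is known to the learner. The only unknown is the regressor $a$, which lies on the unit sphere $\mathbb S$ of $\{u_z,u_r\}^\perp$. We write $h_t^a$ to display the dependence on $a$. A predictor $\hat h$ is judged by its excess squared loss, or *risk*,

$$
\mathcal E(\hat h)=\mathbb E\big(\hat h(x)-h_T^a(x)\big)^2 .
$$

The problem appears easy, because regressing $y_T$ on $x_T$ recovers $a$ to any inverse-polynomial accuracy. However, the recursion may amplify the remaining error exponentially. This is the familiar exploding gradient, and one might hope to avoid it by changing the loss.

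**Question 2.** *Are exploding gradients a defect of particular training methods, or do they make the learning problem itself hard?*

We answer both questions in the statistical query (SQ) model. Our contributions are as follows.

- **A lower bound for every chaotic cell:** If the Lyapunov exponent is positive and labels arrive late, beating a constant risk $\mathcal E_*$ has exponential SQ cost. This holds for a random regressor and for predictors of any form.
- **A robust hard example:** Cells with a positive exponent form a nonempty open set. Their weights do not depend on $d$ or $T$.
- **Matching upper bounds:** Both the floor $\mathcal E_*$ and the exponential dependence on $T$ are attained. A negative exponent, or a label at every step, removes the obstruction.

**Related work.** Recent results without recurrence are largely positive. Mixtures of linear regressions (Cao et al., 2026) and, under separation conditions, regression with self-selection (Zhou, 2026) are learnable in polynomial time under Gaussian inputs.

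Exploding gradients in recurrent networks were analysed by Pascanu et al. (2013), and Laurent and von Brecht (2017) exhibited chaos in gated networks. The closest work to ours is Mikhaeil et al. (2022), who prove that a positive Lyapunov exponent makes loss gradients diverge. That result concerns the gradients of the model being trained, and leaves room for other losses and algorithms.

Hardness results for feed-forward networks use oscillating targets (Song et al., 2017; Shamir, 2018; Malach et al., 2021; Song et al., 2021), embedded discrete problems (Chen et al., 2022), or deep random networks with sign activations (Das et al., 2020; Agarwal et al., 2021). Lower bounds for index models rely on vanishing low-degree moments (Damian et al., 2024; Diakonikolas et al., 2025). In contrast, (1) is one fixed smooth cell whose first moment already points along $a$. We know of no earlier superpolynomial SQ lower bound for such a model.

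Our proof borrows the two-point chain and its drift function from random dynamics (Baxendale and Stroock, 1988; Bedrossian et al., 2022; Blumenthal et al., 2023). The step from pairwise correlations to query bounds goes back to Blum et al. (1994). We add two ingredients. One shows that a positive exponent alone makes the two-point chain of (1) mix. The other is a monotonicity argument that turns this mixing into a statement about two different regressors.

**Notation.** We write $\sigma(v)=1/(1+e^{-v})$ and use $\|\cdot\|$ for the Euclidean norm. Constants, including the degrees of polynomials, may depend on $w_z,w_r,w_h,s$ and the Gram matrix of $u_z,u_r$. They never depend on $d$ or $T$. Running time counts real-number operations.

**Overview.** Section 2 defines the Lyapunov exponent and the risk floor. Section 3 states the lower and upper bounds, and Section 4 discusses their scope. The appendices contain all proofs.

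## 2 GRU as a random dynamical system

Put $\xi_t=\langle a,x_t\rangle$ and $\zeta_t=(\langle u_z,x_t\rangle,\langle u_r,x_t\rangle)$. By orthogonality, $\xi_t\sim\mathcal N(0,1)$ is independent of $\zeta_t$. The update (1) becomes

$$
h_t=F(h_{t-1};\zeta_t,\xi_t),
$$

an iteration of independent random maps of $[-1,1]$ whose law does not depend on $a$.

We have $0<\partial_\xi F\le1$. Fix a constant $\Lambda\ge2$ bounding the first and second derivatives of $F$ in $(h,\xi)$. Suppose two runs agree at time $t_0$, share the $\zeta_t$, and satisfy $\mathbb E(\xi_t-\xi_t')^2\le\delta^2$ for $t>t_0$. Then

$$
\big(\mathbb E(h_t-h_t')^2\big)^{1/2}\le\Lambda^{t-t_0}\delta .\tag{2}
$$

The typical growth of an error is governed by the *Lyapunov exponent*

$$
\lambda=\lim_{n\to\infty}\frac1n\,\mathbb E\log\Big|\frac{\partial h_n}{\partial h_0}\Big| .
$$

The limit exists and does not depend on $h_0$ (Lemma 2). We call the cell *chaotic* if $\lambda>0$.

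The *pair chain* consists of two runs $(h_t,h_t')$ with different initial states and identical inputs. For a chaotic cell it converges to a law $\pi_2$ that gives no mass to the diagonal (Lemma 3). We define

$$
\mathcal E_*=\frac12\int(h-h')^2\,d\pi_2>0 .
$$

This is the variance of the state that remains after a long window of recent inputs has been observed.

## 3 Complexity of learning the regressor

### 3.1 Lower bound for chaotic cells

An SQ algorithm (Kearns, 1998) adaptively submits functions $\phi(x,y)\in[-1,1]$ of a whole sample. An oracle of *tolerance* $\tau$ may return any number within $\tau$ of $\mathbb E\phi$. The *cost* of the algorithm is the larger of $1/\tau$ and the number of queries.

**Theorem 1 (Lower bound for chaotic cells).** *Suppose $\lambda>0$. There are constants $c,C>0$ with the following property. Let $C\le m\le c\min(T,d)$ and $1\le J\le cm$, and draw $a$ uniformly from $\mathbb S$. For every SQ algorithm of cost at most $e^{cm}$, there is an oracle under which its predictor $\hat h$ and its estimate $\hat a$ satisfy*

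$$
\mathbb E\,\mathcal E(\hat h)\ge\mathcal E_*-e^{-cm},\qquad
\mathbb P\big[\|\hat a-a\|<e^{-m}\big]\le e^{-cm}.
$$

In particular, no SQ algorithm of polynomial cost beats the floor by a constant once $T=\omega(\log d)$ and $T\le\mathrm{poly}(d)$.

**Intuition behind the theorem.** Consider two regressors at a small distance $\delta$. Their runs separate after about $\log(1/\delta)/\lambda$ steps. Afterwards they behave like the pair chain, which forgets how the separation began. The correlation of the two sample distributions is therefore almost constant over an exponentially wide range of $\delta$. A learner on this plateau receives almost no indication of which way to move.

**Remark 1.** The theorem covers every method that sees the data only through inverse-polynomially accurate expectations of bounded functions. After clipping, it also covers functions with polynomial second moments. Gradient descent on losses assembled from label transforms and Hermite polynomials, such as $L_4$ in Makkuva et al. (2020), has this form when the errors in the expectations may be adversarial.

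The next theorem shows that the hypothesis of Theorem 1 can be met.

**Theorem 2 (Chaotic cells exist).** *For every sufficiently large $\kappa$, and every $W$ sufficiently large in terms of $\kappa$, the cell*

$$
z_t=\sigma(\kappa h_{t-1}),\qquad h_t=(1-z_t)h_{t-1}+z_t\tanh(\langle a,x_t\rangle-Wh_{t-1})\tag{3}
$$

*is chaotic. It is the case $\theta=(0,0,\kappa,0,-2W)$ of (1). Moreover, $\lambda>0$ is an open condition on $w_z,w_r,w_h$ and the Gram matrix of $u_z,u_r$.*

Thus there are hard cells with all scalar weights nonzero and $0<\|u_z\|,\|u_r\|\le1$.

**Remark 2.** Gating is essential here. The ungated update $h\mapsto\tanh(\xi+wh)$ is monotone, so $\int_{-1}^1|\partial h_n/\partial h_0|\,dh_0\le2$. Jensen's inequality then rules out a positive exponent.

### 3.2 Matching upper bounds

All algorithms below succeed with probability at least $0.9$, and $\delta,\eta\in(0,1/2]$.

**Theorem 3 (Learning from the last label).** *Let $J=1$.*

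*(a) For every cell, an estimate $\hat a\in\mathbb S$ with $\|\hat a-a\|\le\delta$ can be computed in polynomial time from $O(d/\delta^2)$ samples, or at SQ cost $\mathrm{poly}(d/\delta)$.*

*(b) For every cell, risk $\eta$ is attainable at SQ cost $e^{O(T)}\mathrm{poly}(d/\eta)$.*

*(c) If $\lambda>0$, risk $\mathcal E_*+\eta$ is attainable in time, and at SQ cost, $\mathrm{poly}(dT/\eta)$.*

*(d) If $\lambda<0$, risk $\eta$ is attainable in time, and at SQ cost, $\mathrm{poly}(dT/\eta)$.*

*(e) For every cell, exhaustive search attains risk $\eta$ from $O\big(d(T+\log(1/\eta))/\eta^2\big)$ samples. If $\lambda>0$, it recovers $a$ to accuracy $Ce^{-cT}$ from $O(dT)$ samples.*

Part (c) shows that $\mathcal E_*$ is the exact floor. Part (b) and Theorem 1 show that the SQ cost of reaching risk $\mathcal E_*/2$ is $e^{\Theta(T)}$ for $\log d\le T\le d$. Part (e) shows that the obstruction is computational.

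It remains to ask whether the early labels must be withheld. They must.

**Theorem 4 (Learning from all labels).** *If $J=T$, then for every cell risk $\eta$ is attainable in time, and at SQ cost, $\mathrm{poly}(dT/\eta)$.*

The algorithm reads each sequence at the moment when the current parameter error has become visible but still acts linearly. Gradually lengthening the horizon in this way is a known idea in data assimilation (Pires et al., 1996).

## 4 Discussion

For one gated unit with known gates, the prospects of extending MoE guarantees depend on the Lyapunov exponent and on when labels arrive. With late labels and a positive exponent, recovering the regressor to accuracy $\varepsilon$ at cost $\mathrm{poly}(d/\varepsilon)$ remains easy. That accuracy no longer suffices for prediction, and no SQ-accessible loss closes the gap.

The results have three limitations. The lower bound allows adversarial query errors, so it does not directly cover every finite-sample algorithm; Barzilai and Shamir (2026) discuss this distinction for SGD. The upper bounds assume that the cell is known. Finally, we do not settle the case $\lambda=0$ with late labels.

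## A Proofs of Section 3.1

Define the difference quotient

$$
D(h,h')=\frac{F(h;\zeta,\xi)-F(h';\zeta,\xi)}{h-h'},
$$

extended smoothly to the diagonal by $\partial_hF$. Let $D_n(h,h')$ be the corresponding quotient for $n$ steps. It is the product of the one-step quotients along the pair chain. Let $F_\pm$ and $D_\pm$ denote the limits of $F$ and $D$ as $\xi\to\pm\infty$, so that

$$
F_\pm(h)=\pm1+(1-z)(h\mp1).
$$

We state four lemmas, deduce the theorems, and then prove the lemmas.

**Lemma 1 (Negative moments).** *There is a constant $M$, locally bounded in $\theta$, such that $\mathbb E|D_n(h,h')|^{-1/4}\le M^n$ for all $n,h,h'$. We always have $\max(D_+,D_-)>0$. Moreover, for an absolute constant $C_0$,*

$$
\mathbb E_\xi|\partial_hF(h;\zeta,\xi)|^{-1/4}\le C_0|D_\pm(h,h)|^{-1/4}\qquad\text{whenever }\pm w_hh\ge0 .\tag{4}
$$

**Lemma 2 (One run).**

*(i) For every nonempty open interval $O\subset(-1,1)$ there is an $n$ such that, with positive probability, the $n$-step map sends all of $[-1,1]$ into $O$.*

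*(ii) The chain $h_t$ has a unique stationary law $\pi$. With $\lambda=\int\mathbb E\log|\partial_hF|\,d\pi$, we have $|\mathbb E\log|D_n(h,h)|-n\lambda|\le C$ for all $n,h$.*

*(iii) If $\lambda\ne0$, there are $n_0$ and $p\in(0,1/8]$ such that $\mathbb E|D_{n_0}(h,h)|^{-p\,\mathrm{sign}\lambda}\le1-p/2$ for all $h$.*

**Lemma 3 (Two runs).** *If $\lambda>0$, the pair chain on $\{h\ne h'\}$ has a stationary law $\pi_2$. For some $\gamma\in(0,1)$, its law after $n$ steps is within $C\gamma^n|h_0-h_0'|^{-p}$ of $\pi_2$ in total variation.*

For the last lemma, write $H^a=(h^a_{T-J+1},\dots,h^a_T)$. Let $K$ be a positive semidefinite kernel on $[-1,1]^J$ that is bounded by $1$ and is $1$-Lipschitz in each argument for the $\ell_1$ norm. Let $K_\infty$ be its mean on $J$ consecutive states of the stationary pair chain.

**Lemma 4 (Plateau).** *Suppose $\lambda>0$. Let $a,a'\in\mathbb S$ and $\delta=\|a-a'\|\in(0,1]$. The following hold with $C$ independent of $J$ and $K$.*

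*(i) If $n\ge0$ and $n+J<T$, then*

$$
-C(\gamma^n+\Lambda^{n+J}\delta)\le\mathbb EK(H^a,H^{a'})-K_\infty\le C\gamma^{T-J}\delta^{-p}.
$$

*(ii) $\frac12\mathbb E(h_T^a-h_T^{a'})^2\ge\mathcal E_*-C\gamma^T\delta^{-p}$.*

*(iii) If $1\le n<T$, then $\mathbb E\,\mathrm{Var}(h_T\mid\zeta_1,\dots,\zeta_T,\xi_{T-n+1},\dots,\xi_T)\le\mathcal E_*+C\gamma^n$.*

### A.1 Proof of Theorem 1

Put $\varepsilon=2e^{-m}$. Draw $b$ uniformly from $\mathbb S$, draw $v$ uniformly from $\mathbb S\cap b^\perp$, and set

$$
a=\sqrt{1-\varepsilon^2}\,b+\varepsilon v .
$$

Then $a$ is uniform on $\mathbb S$. We condition on $b$ and on the algorithm's randomness.

Let $v'$ be an independent copy of $v$, with corresponding regressor $a'$. The standard bound on spherical caps gives

$$
\mathbb P[\langle v,v'\rangle>1/2\mid v']\le e^{-(d-3)/8}.\tag{5}
$$

Outside this event, $\|a-a'\|\in[\varepsilon,2\varepsilon]$. Apply Lemma 4(i) with $n=\lfloor m/(2\log\Lambda)\rfloor$. For all sufficiently small $c$ we have

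$$
n+J<T,\qquad\Lambda^{n+J}\delta\le4e^{-m/4},\qquad\gamma^{T-J}\delta^{-p}\le e^{-m},\qquad e^{-(d-3)/8}\le e^{-m}.
$$

Hence there are constants $c_1,C_1>0$, independent of $c$, such that

$$
\mathbb E_{v,v'}\big|\mathbb E_xK(H^a,H^{a'})-K_\infty\big|\le C_1e^{-c_1m}.\tag{6}
$$

**One query.** Let $P_a$ be the law of a sample, and put $\bar P=\mathbb E_vP_a$. Let $P_0$ be the law under which $y\sim\mathcal N(0,s^2I_J)$ is independent of $x$. The likelihood ratios $L_a=dP_a/dP_0$ satisfy

$$
\langle L_a,L_{a'}\rangle_{L^2(P_0)}=\mathbb E_x\exp\big(\langle H^a,H^{a'}\rangle/s^2\big).
$$

The exponential kernel equals $BK$, where $B=(1+s^{-2})e^{J/s^2}$ and $K$ meets the conditions of Lemma 4.

Fix a query $\phi$ and put $\Delta(v)=\mathbb E_{P_a}\phi-\mathbb E_{\bar P}\phi$. Let $\chi=\mathrm{sign}\,\Delta-\mathbb E_v\,\mathrm{sign}\,\Delta$. Then $\mathbb E_v|\Delta|=\langle\phi,\mathbb E_v[\chi L_a]\rangle$. Since $\chi$ has mean zero and $|\chi|\le2$, Cauchy–Schwarz and (6) give

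$$
(\mathbb E_v|\Delta|)^2\le\mathbb E_{v,v'}\Big[\chi(v)\chi(v')\big(\langle L_a,L_{a'}\rangle-BK_\infty\big)\Big]\le4BC_1e^{-c_1m}.
$$

As $J\le cm$, this is at most $e^{-10cm}$ when $c$ is small and $C$ is large. Markov's inequality yields $\mathbb P_v[|\Delta|>e^{-cm}]\le e^{-4cm}$.

**All queries.** Let the oracle return $\mathbb E_{\bar P}\phi$ whenever this is allowed, and the exact value otherwise. Consider the run in which all answers come from $\bar P$. Its queries and its outputs $\hat h_0,\hat a_0$ do not depend on $v$. By a union bound, the actual run coincides with it except with probability $e^{-3cm}$.

**The outputs.** Averaging a predictor over its internal randomness and clipping it to $[-1,1]$ cannot increase its risk. We may therefore assume that all risks are at most $4$. By Lemma 4(ii) and (5),

$$
\mathbb E_v\,\mathcal E(\hat h_0)\ge\mathbb E_x\mathrm{Var}_v(h_T^a)=\tfrac12\mathbb E_{v,v'}\mathbb E_x(h_T^a-h_T^{a'})^2\ge\mathcal E_*-O(e^{-m}).
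$$

Passing to the actual run loses at most $4e^{-3cm}$, which proves the first claim.

If $a$ and $a'$ are both at distance less than $\varepsilon/2$ from $\hat a_0$, then $\|v-v'\|<1$, so $\langle v,v'\rangle>1/2$. By (5), the set of such $v$ has measure at most $e^{-m}$. Adding $e^{-3cm}$ proves the second claim. ∎

### A.2 Proof of Theorem 2

**Openness.** Suppose $\lambda>0$. By Lemma 2(ii), there is an $n$ with $\mathbb E\log|D_n(h,h)|\ge1$ for all $h$. This expectation is jointly continuous in $h$ and the parameters, because Lemma 1 and $|D_n|\le\Lambda^n$ give uniform integrability. For nearby parameters it therefore stays positive for all $h$. Integrating against their stationary law gives $n\lambda>0$.

**The example.** For the cell (3), define

$$
\psi(h)=\tfrac{3\kappa}4\min\big(h+\tfrac18,0\big)+\kappa\max\big(h-\tfrac12,0\big),\qquad
\Gamma(h)=\mathbb E\big[\log|\partial_hF|+\psi(h)-\psi(F)\big].
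$$

Stationarity gives $\lambda=\int\Gamma\,d\pi$. It suffices to show that $\Gamma>0$ on $[-1,1]$ for large $W$.

We first treat the limiting maps, which are $F_+$ on $[-1,0]$ and $F_-$ on $[0,1]$. With $z=\sigma(\kappa h)$, their derivatives are

$$
D_\pm=(1-z)\big(1+\kappa z(\pm1-h)\big).
$$

Put $\Gamma_\pm=\log|D_\pm|+\psi(h)-\psi(F_\pm)$, and take $\kappa$ large.

- *For $-1\le h<-1/8$:* Let $\Delta=\kappa(F_+-h)=\kappa z(1-h)$, so that $\kappa z\le\Delta\le2\kappa e^{-\kappa/8}$. Then
$$
\Gamma_+\ge\log(1-z)+\log(1+\Delta)-\tfrac34\Delta\ge\Delta\big(\tfrac14-\tfrac2\kappa-\tfrac\Delta2\big)>0 .
$$
- *For $-1/8\le h\le0$:* We have $h<F_+\le1/2$, so both $\psi$ terms vanish. Also $D_+\ge(1-z)(1+\kappa z)>1$. Hence $\Gamma_+>0$.
- *For $0\le h\le1$:* We have $|D_-|\ge e^{-\kappa h}(\kappa-2)/4$. Also $F_-\le-1/2$, and $F_-\le-7/8$ when $h\ge1/4$. Thus $-\psi(F_-)\ge9\kappa/32$ in general, and $-\psi(F_-)\ge9\kappa/16$ when $h\ge1/4$. In both cases $-\psi(F_-)\ge\kappa\min(h,1/2)=\kappa h-\psi(h)$. Hence $\Gamma_-\ge\log\frac{\kappa-2}4>0$.

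Suppose now that $W_j\to\infty$, that $h_j\to h$, and that $\Gamma(h_j)\le0$ for $W=W_j$. The relevant derivative $|D_\pm|$ is bounded away from zero on each half-interval. By (4), the negative parts of $\log|\partial_hF(h_j)|$ are uniformly integrable.

If $h\ne0$, then for every $\xi$ we have $\tanh(\xi-W_jh_j)\to-\mathrm{sign}\,h$ and $W_j\,\mathrm{sech}^2(\xi-W_jh_j)\to0$. So $F$ and $\partial_hF$ converge to the limiting map and its derivative. Fatou's lemma gives $\liminf\Gamma(h_j)\ge\Gamma_\pm(h)>0$.

If $h=0$, then $|F|\le|h_j|+\sigma(\kappa h_j)\to1/2$, so $\limsup\mathbb E\psi(F)\le0$. By (4) and Jensen's inequality,

$$
\liminf\Gamma(h_j)\ge\log\tfrac{\kappa-2}4-4\log C_0>0 .
$$

Both cases are contradictions, so $\Gamma>0$ everywhere for all large $W$. ∎

### A.3 Proof of Lemma 1

Fix $h,h',\zeta$, and let $z,r$ and $z',r'$ be the gates at $h$ and $h'$. Put $\omega=\tanh\xi$, $\mu=\tanh(w_hrh)$ and $\mu'=\tanh(w_hr'h')$. By the addition formula for $\tanh$,

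$$
Q(\omega)=(1+\omega\mu)(1+\omega\mu')\,D(h,h')\tag{7}
$$

is a polynomial in $\omega$ of degree at most two. By continuity this also holds when $h=h'$.

A nonzero complex linear polynomial $\ell$ satisfies $\int_{-1}^1|\ell|^{-1/2}\le C(\max_{[-1,1]}|\ell|)^{-1/2}$ with an absolute $C$. Factoring $Q$ and applying Cauchy–Schwarz gives $\int_{-1}^1|Q|^{-1/4}\le C(\max_{[-1,1]}|Q|)^{-1/4}$. Since $\omega$ has a bounded density and $|D|\ge|Q|/4$, for either sign we obtain

$$
\mathbb E_\xi|D|^{-1/4}\le C_0\big[(1\pm\mu)(1\pm\mu')|D_\pm|\big]^{-1/4}.
$$

This proves (4).

Next, $D_\pm=(1-z')+(h\mp1)(z'-z)/(h-h')$, and therefore

$$
\tfrac{1+h}2D_++\tfrac{1-h}2D_-=1-z'.
$$

Hence $\max(D_+,D_-)\ge1-z'>0$. We also have $|\mu|,|\mu'|\le\tanh|w_h|$, and $\mathbb E(1-z')^{-1/4}$ is bounded because $\zeta$ is Gaussian. This gives $\mathbb E|D|^{-1/4}\le M$. Conditioning step by step gives the bound for $D_n$. ∎

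### A.4 Proof of Lemma 2

(i) Take $\zeta=0$, so that $z\ge z_0:=\sigma(-|w_z|)$. Then $1-F_+(h)\le(1-z_0)(1-h)$. Finitely many large values of $\xi$ therefore send $[-1,1]$ into any given neighbourhood of $1$.

The set of states reachable from $h$ in one step contains $(1-z_0)h+z_0(-1,1)$. So the set reachable from $1$ in $j$ steps contains $(-1+2(1-z_0)^j,1)$, which meets $O$ for large $j$. Inputs that send $1$ into $O$ also send a neighbourhood of $1$ there.

Concatenating the two input sequences sends $[-1,1]$ into $O$. This is an open condition on the inputs, and it holds at a point of their support. It therefore has positive probability.

(ii) From every state in a small interval around $0$, the next state has density bounded below on a common interval around $0$. Together with (i), this is Doeblin's condition. The chain thus converges to a unique $\pi$ exponentially fast in total variation, uniformly in its start. The function $h\mapsto\mathbb E\log|\partial_hF|$ is bounded by Lemma 1. Summing its expectation along the chain proves the claim.

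(iii) Choose $n_0$ so that $U=\mathrm{sign}(\lambda)\log|D_{n_0}(h,h)|$ has mean at least $1$ for all $h$. By Lemma 1 and $|D_{n_0}|\le\Lambda^{n_0}$, the quantity $\mathbb E[U^2e^{|U|/8}]$ is bounded uniformly in $h$. Now use $e^{-pU}\le1-pU+p^2U^2e^{p|U|}$ and take $p$ small. ∎

### A.5 Proof of Lemma 3

We use Harris' theorem in the form of Hairer and Mattingly (2011). Let $P$ be a Markov kernel and let $V\ge0$ satisfy $PV\le\gamma_0V+K_0$ with $\gamma_0<1$. Suppose that, for some $R>2K_0/(1-\gamma_0)$, the measures $P(u,\cdot)$ with $V(u)\le R$ all dominate one nonzero measure. Then $P$ has a unique invariant law, and $P^n(u,\cdot)$ is within $C\gamma^n(1+V(u))$ of it in total variation, for some $\gamma<1$.

Let $P$ be the kernel of the pair chain and put $V=|h-h'|^{-p}$. By Lemma 1, distinct states almost surely remain distinct.

**Drift.** We have $P^{n_0}V=V\cdot\mathbb E|D_{n_0}|^{-p}$. The last factor is continuous on $[-1,1]^2$, since Lemma 1 gives uniform integrability. By Lemma 2(iii), it is at most $1-p/4$ near the diagonal. Away from the diagonal, $V$ is bounded. Hence $P^{n_0}V\le(1-p/4)V+C$, and an inequality of the same form holds for every power of $P^{n_0}$.

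**A fold exists.** Suppose that $\partial_hF\ge0$ for all $h,\xi$ and all $\zeta$ in the support. Then $\int_{-1}^1|D_n(h,h)|\,dh\le2$, and Jensen's inequality with Lemma 2(ii) gives $\lambda\le0$.

So there are $h^\circ\in(-1,1)$ and $\zeta^\circ$ in the support such that $\partial_hF(h^\circ;\zeta^\circ,\cdot)$ takes a negative value. It also takes a positive value, by Lemma 1. The polynomial (7) has degree at most two and changes sign in $(-1,1)$, so it has a simple root there. Thus, for some $\xi^\circ$,

$$
\partial_hF=0\quad\text{and}\quad\partial_\xi\partial_hF\ne0\qquad\text{at }(h^\circ;\zeta^\circ,\xi^\circ).
$$

Put $h^\bullet=F(h^\circ;\zeta^\circ,\xi^\circ)$. Choose $\xi^\bullet$ with $\partial_hF(h^\bullet;0,\xi^\bullet)\ne0$, and put $h^*=F(h^\bullet;0,\xi^\bullet)$.

**The fold gives a common density.** Consider the two-step map $(\xi_1,\xi_2)\mapsto(h_2,D_2)$, with $h_0,h_0',\zeta_1,\zeta_2$ as parameters. Evaluate it at $h_0=h_0'=h^\circ$, $(\zeta_1,\zeta_2)=(\zeta^\circ,0)$ and $(\xi_1,\xi_2)=(\xi^\circ,\xi^\bullet)$. Its value is $(h^*,0)$, and

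$$
\partial_{\xi_2}D_2=0,\qquad\partial_{\xi_1}D_2\ne0,\qquad\partial_{\xi_2}h_2>0 .
$$

The Jacobian is therefore invertible. Apply the inverse function theorem with parameters, and integrate over $(\zeta_1,\zeta_2)$ near $(\zeta^\circ,0)$. We obtain an open interval $O\ni h^\circ$ and a number $\beta>0$ such that, for all $h_0,h_0'\in O$, the law of $(h_2,D_2)$ dominates $\beta$ times Lebesgue measure on $(h^*-\beta,h^*+\beta)\times(-\beta,\beta)$.

Now $h_2-h_2'=(h_0-h_0')D_2$. If also $|h_0-h_0'|\ge\eta$, then the law of $(h_2,h_2-h_2')$ dominates

$$
\tfrac\beta2\cdot\text{Lebesgue measure on }(h^*-\beta,h^*+\beta)\times(-\beta\eta,\beta\eta).\tag{8}
$$

**Reaching the fold.** Lemma 2(i) gives $n_1$ and $\alpha>0$ such that $n_1$ steps send $[-1,1]$ into $O$ with probability at least $\alpha$. Fix a multiple $N\ge n_1+2$ of $n_0$, and let $R>0$ be arbitrary. From any pair with $V\le R$, both states lie in $O$ at time $N-2$ with probability at least $\alpha$. By Lemma 1 and Markov's inequality,

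$$
\mathbb P\big[|h_{N-2}-h'_{N-2}|<\eta\big]\le CR\eta^p\le\alpha/2
$$

for small $\eta$. So $P^N$ dominates $\alpha/2$ times the measure (8) from every point of $\{V\le R\}$.

Harris' theorem now applies to $P^N$. By uniqueness, its invariant law is also invariant under $P$. Since $P$ contracts total variation and $V\ge2^{-p}$, the stated bound follows for all $n$. ∎

### A.6 Proof of Lemma 4

For $\rho_1,\dots,\rho_T\in[0,1]$, consider two runs from $0$ that share the $\zeta_t$. Let their inputs $(\xi_t,\xi_t')$ be standard Gaussians with correlation $\rho_t$, independent across time and of the $\zeta_t$. Put $S(\rho_1,\dots,\rho_T)=\mathbb EK(H,H')$. By orthogonality,

$$
\mathbb EK(H^a,H^{a'})=S(\rho,\dots,\rho),\qquad\rho=\langle a,a'\rangle=1-\delta^2/2 .
$$

Write $K(H,H')=\langle\Phi(H),\Phi(H')\rangle$ with $\Phi$ taking values in a Hilbert space. For fixed $\zeta$, expand $\Phi(H)$ in orthonormal Hermite polynomials of $(\xi_1,\dots,\xi_T)$, with coefficients $\Phi_\nu(\zeta)$. Then

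$$
S=\sum_{\nu\in\mathbb N^T}\mathbb E\|\Phi_\nu(\zeta)\|^2\prod_t\rho_t^{\nu_t}.
$$

In particular, $S$ is nondecreasing in every $\rho_t$.

**Upper bound in (i).** Raise $\rho_2,\dots,\rho_T$ to $1$. From time $1$ onward, the two runs form the pair chain. Their gap at time $1$ satisfies

$$
|h_1-h_1'|=z_1|\tanh\xi_1-\tanh\xi_1'|\ge\frac{z_1|\xi_1-\xi_1'|}{\cosh\xi_1\cosh\xi_1'} .
$$

Since $\xi_1-\xi_1'\sim\mathcal N(0,\delta^2)$ and $2p<1$, Cauchy–Schwarz gives $\mathbb E|h_1-h_1'|^{-p}\le C\delta^{-p}$. By Lemma 3, the pair at time $T-J+1$ is within $C\gamma^{T-J}\delta^{-p}$ of $\pi_2$. This proves the upper bound.

**Lower bound in (i).** Put $t_0=T-J-n\ge1$, and lower $\rho_1,\dots,\rho_{t_0}$ to $0$. Then replace $\xi_t'$ by $\xi_t$ for $t>t_0$. By (2), this replacement changes $S$ by at most $2\Lambda^{n+J}\delta$.

Condition on all inputs except $\xi_{t_0}$. The state $h'_{t_0}$ is then fixed, while $h_{t_0}$ is a constant plus $z_{t_0}$ times a variable with uniformly bounded density. Hence

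$$
\mathbb E|h_{t_0}-h'_{t_0}|^{-p}\le C\,\mathbb Ez_{t_0}^{-p}\le C.\tag{9}
$$

After time $t_0$ the runs form the pair chain. By Lemma 3, the mean of $K$ is within $C\gamma^n$ of $K_\infty$.

**Part (ii).** Take $J=1$ and $K(h,h')=hh'$. The marginal law of each run does not depend on the correlations, so $\frac12\mathbb E(h_T-h_T')^2$ is nonincreasing in each $\rho_t$. Raise $\rho_2,\dots,\rho_T$ to $1$ and apply Lemma 3 as in the upper bound.

**Part (iii).** The expected conditional variance equals $\frac12\mathbb E(h_T-h_T')^2$ when $\rho_t=0$ for $t\le T-n$ and $\rho_t=1$ afterwards. Apply (9) at time $T-n$, followed by Lemma 3. ∎

## B Proofs of Section 3.2

Clipping a statistic with second moment $m_2$ at level $B$ changes its mean by at most $m_2/B$. Means of statistics with polynomial second moments can therefore be estimated to inverse-polynomial accuracy at polynomial SQ cost. We use this without further comment, and we absorb constant factors into $\eta$.

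### B.1 Proof of Theorem 3

(a) Let $\Pi$ be the projection onto $\{u_z,u_r\}^\perp$. Stein's lemma gives

$$
\mathbb E[y_T\Pi x_T]=\mathbb E\big[\partial_\xi F(h_{T-1};\zeta_T,\xi_T)\big]\,a .
$$

The coefficient is at least $\mathbb E\big[\sigma(\langle u_z,x_T\rangle-|w_z|)\,\mathrm{sech}^2(|\xi_T|+|w_h|)\big]$, which is a positive constant. Each coordinate of $y_T\Pi x_T$ has bounded second moment. Estimate the mean and normalise it.

(b) Apply (a) with $\delta=\sqrt\eta\,\Lambda^{-T}$ and output $h_T^{\hat a}$. Its risk is at most $\eta$ by (2).

(c) Choose $n=O(\log(1/\eta))$ with $\gamma^n\le\eta$, and apply (a) with $\delta=\eta\Lambda^{-n}$. If $n\ge T$, output $h_T^{\hat a}$.

Otherwise, predict by averaging $\lceil1/\eta\rceil$ runs. Each run uses the observed $\zeta_t$, fresh Gaussians in place of $\xi_1,\dots,\xi_{T-n}$, and $\langle\hat a,x_t\rangle$ in the last $n$ steps. With $\hat a=a$ and exact averaging, the risk is at most $\mathcal E_*+C\gamma^n$ by Lemma 4(iii). By (2), using $\hat a$ adds $O(\Lambda^n\delta)$. The finite average adds at most $\eta$.

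(d) Let $f_t=\partial_hF(h_{t-1};\zeta_t,\xi_t)$ along the true run. Lemma 2(iii) and the Markov property give $\sum_{j<t\le T}\mathbb E|f_{j+1}\cdots f_t|^p\le CT$. Except with probability $\eta$, all these products are therefore at most $B=(CT/\eta)^{1/p}$ in absolute value.

Take $\hat a$ from (a). Except with probability $\eta$, the sum $X=\sum_t|\langle\hat a-a,x_t\rangle|$ is at most $T\delta/\eta$. The errors $e_t=h_t^{\hat a}-h_t^a$ satisfy

$$
|e_t-f_te_{t-1}|\le\Lambda e_{t-1}^2+|\langle\hat a-a,x_t\rangle|,
\qquad\text{so}\qquad
|e_t|\le B\big(\Lambda T\max_{j<t}e_j^2+X\big).
$$

If $4\Lambda TB^2X\le1$, induction gives $|e_t|\le2BX$. A suitable $\delta=1/\mathrm{poly}(T/\eta)$ thus gives risk $O(\eta)$.

(e) Use (a) to find a cap of $\mathbb S$ with radius $1/2$ that contains $a$. Take a $\sqrt\eta\,\Lambda^{-T}$-net of this cap whose cardinality has logarithm $O(d(T+\log(1/\eta)))$. By (2), some point of the net has risk at most $\eta$.

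On fresh samples, minimise the empirical mean of $(h_T^b)^2-2y_Th_T^b$ over $b$ in the net. These variables are uniformly sub-Gaussian, and their means equal the risks up to a common constant. A union bound gives the first claim.

If $\lambda>0$, choose the constant $\eta$ so that the minimiser $b$ has risk at most $\mathcal E_*$. Since $\|b-a\|\le1$, Lemma 4(ii) forces $\|b-a\|\le C\gamma^{T/p}$. ∎

### B.2 Proof of Theorem 4

Put $B=(CT/\eta)^4$ with $C$ large, and put $\alpha=(80\Lambda BT^2)^{-2}$. By Theorem 3(a), we may start from $\hat a\in\mathbb S$ such that $\Delta=a-\hat a$ satisfies $\|\Delta\|\le\delta\le\alpha$. We describe one round, which either certifies small risk or replaces $\delta$ by $3\delta/4$.

**Sensitivities.** On a fresh sample, compute the run $\hat h_t=h_t^{\hat a}$. Let $f_t$ and $g_t$ be the values of $\partial_hF$ and $\partial_\xi F$ at its step $t$. Put $N_0=0$ and

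$$
\beta_{j,t}=g_jf_{j+1}\cdots f_t,\qquad N_t^2=\sum_{j\le t}\beta_{j,t}^2=f_t^2N_{t-1}^2+g_t^2 .
$$

Call the sample *regular* if $|f_t|,g_t\ge1/B$ for all $t$. Lemma 1 and the lower bound on $\partial_\xi F$ in B.1(a) bound the moments of order $-1/4$ of $|f_t|$ and $g_t$. So the sample is regular except with probability $\eta$.

Let $t^*$ be the first time with $\delta N_t\ge\alpha$, or $T$ if there is none. Let $A$ be the event that the sample is regular and $\delta N_{t^*}\ge\alpha$. All these objects are determined by the variables $\zeta_t$ and $\langle\hat a,x_t\rangle$.

**Linearisation.** Put $e_t=h_t^a-\hat h_t$ and $\ell_t=\sum_{j\le t}\beta_{j,t}\langle\Delta,x_j\rangle$. Let $G$ be the event that $|\langle\Delta,x_j\rangle|\le\delta\alpha^{-1/4}$ for all $j$. Then $\mathbb P[G^c]\le2Te^{-\alpha^{-1/2}/2}\le\alpha^4$.

We claim that a regular sample in $G$ satisfies, for all $t\le t^*$,

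$$
|e_t-\ell_t|\le\delta N_t/16,\qquad|e_t|\le2\sqrt T\alpha^{-1/4}\delta N_t .\tag{10}
$$

The second bound follows from the first, since $|\ell_t|\le\sqrt T\alpha^{-1/4}\delta N_t$. Assume both hold before time $t$. Taylor's theorem gives $e_t-\ell_t=\sum_{j\le t}f_{j+1}\cdots f_tR_j$, where

$$
|R_j|\le\Lambda\big(e_{j-1}^2+\langle\Delta,x_j\rangle^2\big)\le\Lambda\alpha^{-1/2}\delta^2(4TN_{j-1}^2+1).
$$

We also have $|f_{j+1}\cdots f_t|\le N_t/N_j$, $N_j\ge\max(N_{j-1},1)/B$ and $\delta N_{j-1}<\alpha$. Each summand is therefore at most $5\Lambda BT\sqrt\alpha\,\delta N_t$. Summing over $j$ proves (10).

**Stopping.** Estimate $\mathbb P[A]$ to within $\eta/2$, and stop if the estimate is at most $3\eta/2$. In that case $\mathbb P[A]\le2\eta$. Outside an event of probability $3\eta+\alpha^4$, the sample is regular, lies in $G$, and has $t^*=T$ and $\delta N_T<\alpha$. Then (10) gives $e_T^2\le4T\alpha^{3/2}\le\eta$. So $\hat h_T$ has risk $O(\eta)$.

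**Updating.** Otherwise $\mathbb P[A]\ge\eta$. Let $\hat\Pi$ be the projection onto $\{u_z,u_r,\hat a\}^\perp$, and put

$$
Z=\frac1{N_{t^*}}\sum_{j\le t^*}\beta_{j,t^*}\hat\Pi x_j,\qquad Y=\frac{y_{t^*}-\hat h_{t^*}}{N_{t^*}}\,Z .
$$

Given all $\zeta_t$ and $\langle\hat a,x_t\rangle$, we have $Z\sim\mathcal N(0,\hat\Pi)$, and $\ell_{t^*}/N_{t^*}$ equals $\langle\Delta,Z\rangle$ plus a constant. Cauchy–Schwarz therefore gives

$$
\big\|\mathbb E[Y\mid A]-\hat\Pi\Delta\big\|^2\le\mathbb E\Big[\frac{(e_{t^*}-\ell_{t^*})^2}{N_{t^*}^2}\,\Big|\,A\Big]\le\frac{\delta^2}{256}+\frac{12T\alpha^2\delta^2}{\eta}\le\frac{\delta^2}{64}.
$$

The first term comes from (10). The second bounds the contribution of $A\cap G^c$. On that event $|e_{t^*}|/N_{t^*}\le2\delta/\alpha$, and $(\ell_{t^*}/N_{t^*})^2$ is at most $\sum_j\langle\Delta,x_j\rangle^2$, whose second moment is at most $3T^2\delta^4$.

Also $\|\Delta-\hat\Pi\Delta\|=\|\Delta\|^2/2\le\delta/8$. Since $\mathbb E[\|Y/\delta\|^2\mid A]\le Cd/\alpha^2$, we can estimate $\mathbb E[Y\mid A]$ to within $\delta/8$ at polynomial cost. Adding this estimate to $\hat a$ gives a vector within $3\delta/8$ of $a$. Projecting onto $\mathbb S$ at most doubles the error, which completes the round.

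After $O(T+\log(1/\eta))$ rounds, either the algorithm has stopped or $\delta\le\sqrt\eta\,\Lambda^{-T}$. In the second case (2) gives risk at most $\eta$. Polynomially many fresh samples per round make all estimates correct with probability at least $0.9$. ∎
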